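\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\enom}{e_{\text{nom}}}
\newcommand{\eadv}{e_{\text{adv}}}

\begin{document}
\title{\bf Dimension Thresholds for the Design of Robust Abstain Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to choose the abstain region of a fixed binary classifier so as to minimize its adversarial error under a budget on its nominal error. Al Makdah, Katewa and Pasqualetti treated this problem with Lagrange multipliers for scalar observations. We determine how far multipliers reach in $\R^d$ against a worst-case attacker. If a strengthened multiplier bound equals $t$, the optimal adversarial error is at most of order $t^{1/m}$. Here $m=\lceil d/2\rceil$ for $\ell_2$ attacks, and $m=\lfloor d/2\rfloor$, with a polylogarithmic loss, for $\ell_\infty$ attacks. Examples with an error-free linear classifier attain this exponent in every dimension. On finite datasets, the optimal region can be approximated efficiently when $m=1$. Under a complexity hypothesis, it cannot be when $m\ge2$. Finally, under the Small Set Expansion Hypothesis, we find exactly how much the two errors must be relaxed to make the problem tractable in unbounded dimension.
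\end{abstract}

\section{Introduction}
A classifier can defend itself against perturbed inputs by declining to answer, but each refusal on a clean input is a loss of service. Al Makdah, Katewa and Pasqualetti \cite{AKP} measure these two effects by a nominal and an adversarial error, and show that enlarging the abstain region moves them in opposite directions. They then ask for the region with the least adversarial error among those with nominal error at most $\zeta$. For scalar observations and given perturbed densities, they note that their problem is not convex and derive necessary conditions from its Lagrangian.

It is natural to carry this method to higher dimensions, and to norm-bounded attacks such as those in the experiments of \cite{AKP}. If the perturbed densities are fixed and all regions are allowed, the Neyman--Pearson lemma solves the problem in every dimension. An attacker who sees the abstain region, however, will steer around it. We show that the accuracy of the multiplier method then depends sharply on the dimension $d$, through the integer
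\begin{equation}\label{eq:m}
m=\begin{cases}\lceil d/2\rceil&\text{for $\ell_2$ attacks},\\
\lfloor d/2\rfloor&\text{for $\ell_\infty$ attacks, $d\ge2$}.\end{cases}
\end{equation}

\textbf{Contributions.} We prove three results. First, suppose that the multiplier bound of Definition~\ref{def:L} is at most $t$, and that the nominal budget may be exceeded by a factor $1+\delta$. In the worst case, the best adversarial error then has order
\[
t\,\max\{t,\delta\}^{1/m-1}.
\]
This is exact up to constants for $\ell_2$, and up to a polylogarithmic factor for $\ell_\infty$. It needs no complexity assumption.

Second, on a dataset of size $N$ and with the budget met exactly, we obtain a constant approximation ratio for $\ell_2$ with $d\le2$, and a polylogarithmic one for $\ell_\infty$ with $d\le3$. One dimension higher, the Almost-Exponential Time Hypothesis excludes the ratio $2^{(\log N)^{1-\gamma}}$ for every $\gamma\in(0,1)$.

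Third, let $d$ be unbounded, and allow factors $\alpha$ and $\beta$ on the two errors. A standard multiplier argument succeeds when $1/\alpha+1/\beta\le1$. We show that every other pair is NP-hard under the Small Set Expansion Hypothesis.

\textbf{Related work.} Abstention against worst-case attacks is studied in \cite{LF,Tramer,Chen}. Tram\`er \cite{Tramer} relates it to robust classification at half the radius, for which optimal errors are characterized in \cite{BCM,Dai}. These characterizations concern a single loss, with no budget on a second one.

On a dataset, our problem is a geometric case of minimum $k$-union, for which \cite{CDM} gives the ratio $O(N^{1/4+\gamma})$ on general set systems. Ran and Zhang \cite{RZ} give a bicriteria algorithm for unit squares in the plane. Kumar, Sintos and Suri \cite{KSS} study a complementary planar problem and prove conditional hardness for rectangles. The guarantee for $1/\alpha+1/\beta\le1$ comes from work on cut problems \cite{Burch,HKPS}. With slack $\delta$ it gives the ratio $1+1/\delta$. We show that this ratio is conditionally optimal in general, and we improve its exponent in every fixed dimension. We know of no earlier bound on the multiplier gap of this problem in terms of the dimension.

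Our upper bound uses shallow cuttings \cite{Mat} and the complexity of a union of congruent cubes \cite{BSTY}. Our Euclidean example uses two length scales, an idea from Br\"onnimann and Devillers \cite{BD}. Our reductions start from two theorems of Manurangsi \cite{ManD,ManB}.

\textbf{Paper's organization.} Section~\ref{sec:setup} defines the problem. Section~\ref{sec:gap} determines the multiplier gap. Section~\ref{sec:data} treats finite datasets, and Section~\ref{sec:end} lists open questions.

\section{Problem setup and preliminary notions}\label{sec:setup}
An observation $x\in\R^d$ comes from class $\mc H_0$ or $\mc H_1$. Let $\mu_i$ be its law under $\mc H_i$ multiplied by the prior of $\mc H_i$. These measures need not have densities. The classifier is a fixed Borel partition $\R^d=\mc R_0\cup\mc R_1$. We describe an abstain region by its complement $A$, a Borel set that we call the \emph{accept region}.

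The attacker may move an observation by at most $\xi>0$ in the $\ell_2$ or $\ell_\infty$ norm. For $d=1$ we use the $\ell_2$ conventions. Let $E^\xi$ be the union of the closed balls of radius $\xi$ centered in $E$. For Borel $E$ this set is analytic, hence measurable for the completed measures.

\begin{definition}{\bf\emph{(Nominal and adversarial errors)}}
Let $P(A)=\mu_0(A\cap\mc R_0)+\mu_1(A\cap\mc R_1)$, and set
\begin{align*}
\enom(A)&=1-P(A),\\
\eadv(A)&=\mu_0\big((A\cap\mc R_1)^\xi\big)+\mu_1\big((A\cap\mc R_0)^\xi\big).
\end{align*}
We say that $A$ \emph{exposes} the observations counted by $\eadv(A)$.\hfill$\square$
\end{definition}

These are the metrics of \cite{AKP} for an attacker who causes an accepted mistake whenever one is within reach. The function $\eadv$ is monotone and subadditive. For $\zeta\ge\enom(\R^d)$, the design problem is
\begin{equation}\label{eq:design}
\eadv^*(\zeta)=\inf\{\eadv(A):\enom(A)\le\zeta\}.
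\end{equation}

\begin{definition}{\bf\emph{(Multiplier bound)}}\label{def:L}
For $\tau\ge0$, let $X_\tau$ be the Borel set $\{x:\eadv(\{x\})\le\tau\}$. Define
\begin{align*}
D_\tau(\zeta)&=\sup_{\lambda\ge0}\inf_{A\subseteq X_\tau}
\big[\eadv(A)+\lambda(\enom(A)-\zeta)\big],\\
L(\zeta)&=\inf\{\tau>0:D_\tau(\zeta)\le\tau\}.\tag*{$\square$}
\end{align*}
\end{definition}

The function $D_\tau$ is nonincreasing in $\tau$, and $D_1$ is the usual Lagrangian dual of \eqref{eq:design}. A region with $\eadv(A)\le\tau$ lies in $X_\tau$. Therefore $D_1\le L\le\eadv^*$.

\begin{remark}{\bf\emph{(Why points are discarded)}}
The usual dual gives no guarantee even for $d=1$. Take two correctly classified atoms of mass $1/2$ and opposite classes, at distance $\xi$. For $\zeta=1-\theta/2$ and $0<\theta<1$, we have $D_1\le\theta/2$ and $\eadv^*=1/2$. Restricting to $X_\tau$ is the parametric pruning of \cite{LST}. It removes the obstruction caused by single points, and our lower bounds hold despite it.\hfill$\square$
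\end{remark}

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$, and logarithms are binary. Put $\Lambda(r)=1$ for $\ell_2$ and $\Lambda(r)=\log(2r)$ for $\ell_\infty$. With $m$ as in \eqref{eq:m}, let
\[
\Gamma(s)=\Lambda(1/s)^{d+1}s^{1/m-1},\qquad 0<s\le1.
\]
This function is nonincreasing and at least $1$.

\section{Gap between the multiplier bound and the optimal tradeoff}\label{sec:gap}
A multiplier produces a mixture of two regions. To obtain one region, we must accept a prescribed fraction of their difference while exposing little. We do so by cutting the difference into cells.

\begin{lemma}{\bf\emph{(Cells of small exposure)}}\label{lem:cells}
Let $\nu$ be a finite Borel measure on $\R^d$ of mass $B$. Let $0<b\le B$ and $r=B/b$. Let $E$ be a Borel set with $\nu(\{x\}^\xi)\le b$ for all $x\in E$, and let $\pi$ be a finite Borel measure on $E$. Then there are at most $Cr^m\Lambda(r)^d$ disjoint Borel sets $F\subseteq E$ that together carry at least half of $\pi$, each with $\nu(F^\xi)\le Cb\Lambda(r)$.
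\end{lemma}
\begin{proof}
If $r<16$, use the single cell $E$. Otherwise it suffices to find overlapping cells, since we can intersect them with $E$ and make them disjoint.

\emph{The $\ell_2$ norm.} Put $\hat x=(x,\|x\|^2)$. For $y=(y',y_{d+1})\in\R^{d+1}$, put
\[
\varphi_z(y)=y_{d+1}-2\langle z,y'\rangle+\|z\|^2-\xi^2.
\]
Then $\|x-z\|\le\xi$ if and only if $\varphi_z(\hat x)\le0$. Let $Z(Y)$ be the set of $z$ with $\varphi_z(y)\le0$ for some $y\in Y$. Let $Y$ range over points and relatively open faces of possibly unbounded simplices, counting the interior as a face. The sets $Z(Y)$ are semialgebraic of bounded complexity, so they form a class of finite VC dimension. By uniform convergence \cite{VC}, there is a list of $n\ge r$ points whose frequency in every $Z(Y)$ is within $1/r$ of $\nu(Z(Y))/B$.

We use the shallow cutting lemma \cite{Mat}. For $n$ nonvertical hyperplanes in $\R^D$, counted with multiplicity, and $1\le r\le n$, it covers the points lying strictly below at most $2n/r$ hyperplanes by $O(r^{\lfloor D/2\rfloor})$ closed, possibly unbounded, simplices. The interior of each simplex meets at most $n/r$ hyperplanes.

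Apply it with $D=d+1$ to the hyperplanes $\varphi_z=0$ of the listed points. For $x\in E$, at most $2n/r$ listed points have $\varphi_z(\hat x)\le0$. Hence $\hat x$ lies in a relatively open face $Y$ of one of the $O(r^m)$ simplices. If a hyperplane misses the interior of that simplex, its function is positive, negative or zero throughout $Y$. Thus $Z(Y)$ contains at most $3n/r$ listed points, and $\nu(Z(Y))\le4b$. The sets $\{x:\hat x\in Y\}$ for these faces are the required cells.

\emph{The $\ell_\infty$ norm.} Draw $n=\lfloor r/8\rfloor$ independent samples from $\nu/B$. Call a set \emph{free} if it misses the cubes of radius $\xi$ around them. Each $x\in E$ is free with probability at least $7/8$. By Markov's inequality, the free points carry at least half of $\pi$ with probability at least $3/4$. By the net theorem \cite{HW}, with probability at least $3/4$ every axis-parallel box containing no sample has $\nu$-mass at most $CB\log n/n$. Fix a sample with both properties.

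If $F$ is a free box, then $F^\xi$ is a box containing no sample, so $\nu(F^\xi)\le Cb\Lambda(r)$. It remains to cover the free points by $O(n^m\log^d(2n))$ free boxes.

Tile $\R^d$ by half-open cubes of side $2\xi$. Each sample cube meets $2^d$ tiles. The union of the untouched tiles splits into $O(n)$ boxes: slice along one coordinate, merge consecutive untouched slices, and recurse in the other slices.

Now fix a tile met by $n'\ge1$ sample cubes. Inside it, each cube is an orthant, that is, a product of initial or final segments. Their endpoints cut each axis into at most $n+1$ intervals. Repeating the last interval as needed, we represent the tile by the grid $\{0,\dots,2^k-1\}^d$, where $k=\lceil\log(n+1)\rceil$. Every free grid point lies in a maximal free product of dyadic intervals. We count these maximal boxes for each of the $(k+1)^d$ choices of side lengths.

The dyadic boxes with given side lengths form a coarser grid, whose cells we draw as unit cubes. Call a cell \emph{blocked} if it is not free or lies outside the grid. A maximal box is an unblocked cell with a blocked neighbor along every axis. That neighbor is its dyadic sibling, or an outside cell if the box has full length on that axis.

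The cells blocked by one sample form an orthant of the coarse grid. Represent these $n'$ orthants and the $2d$ outer sides by $n'+2d$ large congruent cubes. Enlarge each cube by $1/4$ on all sides, and translate it by less than $1/8$ to reach general position.

Put the origin at the center of a maximal box, and orient the axes toward its blocked neighbors. The origin lies in no cube. Every point of $[0,1/2]^d$ with a coordinate above $3/8$ is interior to a cube. Among the points of $[0,1/2]^d$ interior to no cube, choose one with the largest coordinate sum. None of its coordinates can be increased, so it lies on a facet normal to each axis. It is therefore a vertex of the union, and it lies in the interior of the chosen cell.

Distinct maximal boxes thus give distinct vertices. For $d\ge2$, a union of $q$ congruent axis-parallel cubes has $O(q^{\lfloor d/2\rfloor})$ vertices \cite{BSTY}. Hence the tile needs $O((n')^m(k+1)^d)$ boxes. The numbers $n'$ sum to at most $2^dn$, which finishes the proof.
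\end{proof}

\begin{lemma}{\bf\emph{(Rounding a mixture)}}\label{lem:round}
Let $\tau\in(0,1]$ and $\delta,\theta\in[0,1]$. Suppose that $A^-,A^+\subseteq X_\tau$ satisfy $P(A^-)\le P(A^+)$ and
\begin{equation}\label{eq:mix}
\begin{aligned}
(1-\theta)\enom(A^-)+\theta\,\enom(A^+)&\le\zeta,\\
(1-\theta)\eadv(A^-)+\theta\,\eadv(A^+)&\le\tau.
\end{aligned}
\end{equation}
Then some region $A$ has $\enom(A)\le(1+\delta)\zeta$ and $\eadv(A)\le C\tau\Gamma(s)$, where $s=\max\{\tau,\delta\}$.
\end{lemma}
\begin{proof}
If $\theta\ge1/2$, take $A^+$, whose errors are at most $\zeta$ and $2\tau$. Otherwise $\eadv(A^-)\le2\tau$. If also $\theta\le\delta/2$, take $A^-$, since $\zeta/(1-\theta)\le(1+\delta)\zeta$. We may therefore assume that $\delta/2<\theta<1/2$.

Fix $i\in\{0,1\}$ and let $E=(A^+\setminus A^-)\cap\mc R_i$. Let $\pi$ be $\mu_i$ restricted to $E$, and let $\nu$ be $\mu_{1-i}$ restricted to $E^\xi$. The mass $B$ of $\nu$ is at most $\min\{1,\tau/\theta\}$. We claim that some $G_i\subseteq E$ has $P(G_i)\ge\theta P(E)$ and $\eadv(G_i)\le C\tau\Gamma(s)$.

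If $B\le\tau$, take $G_i=E$. Otherwise apply Lemma~\ref{lem:cells} with $b=\max\{\tau,\theta^{1/m}B\}$. Then $\theta r^m\le1$ and $r\le\min\{1/\tau,1/\theta\}\le2/s$. Of the $M$ cells, let $G_i$ be the union of the $\lceil2\theta M\rceil\le M$ with the largest $\pi$-mass. Then $P(G_i)\ge\theta P(E)$, and
\[
\eadv(G_i)\le(2\theta M+1)\,Cb\Lambda(r)=O\big(b\,\Lambda(1/s)^{d+1}\big).
\]
We have both $\theta^{1/m}B\le(\theta B)^{1/m}\le\tau^{1/m}$ and $\theta^{1/m}B\le\tau\theta^{1/m-1}$. Since $\theta>\delta/2$, these give $b\le2\tau s^{1/m-1}$, proving the claim.

The region $A=A^-\cup G_0\cup G_1$ has the required adversarial error by subadditivity. Also, $P(A)\ge P(A^-)+\theta P(A^+\setminus A^-)\ge1-\zeta$ by \eqref{eq:mix}.
\end{proof}

For the lower bound we realize a complete multipartite hypergraph with congruent balls. Write $[n]=\{1,\dots,n\}$.

\begin{lemma}{\bf\emph{(A product configuration)}}\label{lem:embed}
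Let $2\le g\le m$ and $n\ge2$. There are a radius $\xi$ and points $x_j$ $(j\in[n]^g)$, $z_{l,i}$ $(l\in[g],\,i\in[n])$ and $h$ in $\R^d$ such that:
\begin{itemize}
\item $\|x_j-z_{l,i}\|\le\xi$ if and only if $j_l=i$;
\item $\|h-z_{l,i}\|\le\xi$ for all $l$ and $i$;
\item the first coordinate is at most $1/4$ at each $z_{l,i}$, and at least $1/2$ at $h$ and each $x_j$.
\end{itemize}
The coordinates and $\xi^2$ are rationals with $O(\log n)$ bits.
\end{lemma}
\begin{proof}
Unused coordinates are set to zero.

For $\ell_\infty$, view $\R^{2g}$ as $g$ planes. Let $\xi=1$ and $v_i=\frac{i}{4n}(1,-1)$. The point $x_j$ equals $(1,1)+v_{j_l}$ in plane $l$. The point $z_{l,i}$ equals $v_i$ in plane $l$ and $(1/4,1/4)$ in the other planes. Their distance is $1+|j_l-i|/(4n)$. The point $h=(1/2,\dots,1/2)$ is within $3/4$ of each $z_{l,i}$.

For $\ell_2$, view $\R^{2g-1}$ as $g-1$ planes and a last axis. Let $\xi^2=g-1$, and define
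\[
\omega_i=\frac{(4n^2-i^2,\,4ni)}{4n^2+i^2},\qquad
\eta=\min_{i\ne i'}\frac{1-\langle\omega_i,\omega_{i'}\rangle}{4n}.
\]
The $\omega_i$ are distinct unit vectors in the positive quadrant, with first coordinate at least $3/5$. Thus $0<n\eta\le1/4$. Put
\[
x_j=(\omega_{j_1},\dots,\omega_{j_{g-1}},j_g\eta),\quad z_{g,i}=(0,\dots,0,i\eta).
\]
Then $\|x_j-z_{g,i}\|^2=\xi^2+(j_g-i)^2\eta^2$. For $l<g$, let $z_{l,i}$ equal $\omega_i/5$ in plane $l$, zero in the other planes, and $3/5$ on the last axis. With $w=j_g\eta$ and $c=1-\langle\omega_{j_l},\omega_i\rangle$,
\[
\|x_j-z_{l,i}\|^2-\xi^2=\tfrac25c-\tfrac65w+w^2.
\]
If $j_l=i$, then $c=0$ and this is negative. Otherwise $c\ge4w$ and it is positive. Finally, $h=(1/2,0,\dots,0)$ satisfies $\|h-z_{l,i}\|^2\le1/4+2/5<\xi^2$.
\end{proof}

\begin{theorem}{\bf\emph{(Sharp multiplier gap)}}\label{thm:gap}
Let $0<t\le1/6$, $0\le\delta\le1/6$ and $s=\max\{t,\delta\}$.

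(i) For all distributions and classifiers, $L(\zeta)\le t$ implies
\[
\eadv^*\big((1+\delta)\zeta\big)\le C\,\Lambda(1/s)^{d+1}\,t\,s^{1/m-1}.
\]

(ii) There are class densities, an error-free linear classifier, a radius $\xi$ and a budget $\zeta$ with $L(\zeta)\le t$ and
\[
\eadv^*\big((1+\delta)\zeta\big)\ge\tfrac16\,t\,s^{1/m-1}.
\]
\end{theorem}
\begin{proof}
(i) Let $\tau=2t$, so that $D_\tau(\zeta)<\tau$. Since $D_\tau(\zeta)$ is finite, $\zeta\ge\zeta_0:=\enom(X_\tau)$.

Suppose that $\zeta>\zeta_0$. Consider finite mixtures of subsets of $X_\tau$ with mean nominal error at most $u$, and let $\psi(u)$ be the infimum of their mean adversarial errors. The function $\psi$ is finite, convex and nonincreasing on $[\zeta_0,\infty)$. It has a subgradient $-\lambda\le0$ at $\zeta$. Hence every $A\subseteq X_\tau$ satisfies
\[
\eadv(A)\ge\psi(\zeta)-\lambda(\enom(A)-\zeta),
\]
so $\psi(\zeta)\le D_\tau(\zeta)<\tau$. Choose a finite mixture with mean errors at most $\zeta$ and $\tau$. The error pairs of its members span a polygon. Decreasing the adversarial coordinate until we reach its boundary leaves a mixture of two regions. Lemma~\ref{lem:round} now gives the bound.

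Suppose that $\zeta=\zeta_0$. Taking $\lambda=2^j$ gives $A_j\subseteq X_\tau$ with $\eadv(A_j)+2^jP(X_\tau\setminus A_j)\le\tau$. Let $A=\liminf_jA_j$. The Borel--Cantelli lemma gives $\enom(A)=\zeta$. An observation exposed by $A$ is exposed by all but finitely many $A_j$, so Fatou's lemma gives $\eadv(A)\le\tau$.

(ii) Let $m\ge2$, and put $\theta=6s$ and $\kappa=t/(2s)$. Use Lemma~\ref{lem:embed} with $g=m$ and $n\ge\max\{2,1/\theta\}$. Let $\mc R_1$ consist of the points with first coordinate above $1/3$.

Class $\mc H_0$ has mass $\kappa/3$, shared equally by the $z_{l,i}$. Class $\mc H_1$ has mass $\kappa/3$ shared equally by the $x_j$, mass $\kappa/3$ at $h$, and mass $1-\kappa$ at a remote point of $\mc R_1$. Increase $\xi$ slightly, and spread each atom uniformly over a ball so small that the distance relations of the lemma hold between whole balls. We refer to these balls by their centers.

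Let $A^-$ be the remote ball, and obtain $A^+$ by adding all the $x_j$. Their error pairs are $(\kappa,0)$ and $(2\kappa/3,\kappa/3)$. Each of their points exposes mass at most $\kappa/(3n)\le\kappa\theta/3=t$. With weight $\theta$ on $A^+$, the mean errors are $\zeta:=\kappa(1-\theta/3)$ and $t$. Thus $D_t(\zeta)\le t$, and so $L(\zeta)\le t$.

Now let $\enom(A)\le(1+\delta)\zeta\le\kappa(1-\theta/6)$. If $A$ meets $h$ or some $z_{l,i}$, then $\eadv(A)\ge\kappa/3$. Otherwise $A$ meets at least $\theta n^m/2$ of the $x_j$. Let $n_l$ be the number of values of $j_l$ among them. Then $\prod_ln_l\ge\theta n^m/2$, and the inequality of arithmetic and geometric means gives
\[
\eadv(A)\ge\frac\kappa3\cdot\frac{\sum_ln_l}{mn}\ge\frac\kappa3\Big(\frac\theta2\Big)^{1/m}.
\]
In both cases $\eadv(A)\ge\kappa s^{1/m}/3=t\,s^{1/m-1}/6$.

For $m=1$, take two small balls of mass $t$ and opposite classes, on their correct sides of a hyperplane and entirely within distance $\xi$ of each other. Put the remaining mass in a remote, correctly classified ball, and let $\zeta=t$. Then $L(\zeta)\le\eadv^*(\zeta)\le t$. Every region with nominal error below $2t$ meets one of the two balls and exposes the other.
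\end{proof}

\begin{remark}{\bf\emph{(Abstaining around the boundary)}}
The design in \cite{AKP} places the abstain region around the decision boundary. This restriction does not affect our examples. Moving an accepted point away from the hyperplane along its normal brings it no closer to the other class. Every accept region can thus be closed under such moves without increasing either error. The abstain region is then a band of variable width.\hfill$\square$
\end{remark}

\begin{example}{\bf\emph{(Size of the gap)}}
Let $\delta=0$ and $t=10^{-6}$. For $\ell_2$ attacks in $\R^3$, Theorem~\ref{thm:gap} gives an instance whose optimum exceeds the multiplier bound by a factor above $160$. For $\ell_\infty$ attacks with $d=784$, the dimension of MNIST, it gives an instance with $L(\zeta)\le10^{-6}$ and $\eadv^*(\zeta)>0.16$.\hfill$\square$
\end{example}

\section{Designing the abstain region on a finite dataset}\label{sec:data}
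Theorem~\ref{thm:gap} limits one method. We now show that the step from $m=1$ to $m=2$ affects every efficient method. The distribution is uniform on $N$ labeled rational points, with repetitions allowed. The input also contains their predicted labels, $\xi^2$ and $\zeta$. Removing non-data points from $A$ increases neither error, so an algorithm outputs a set of data points.

\subsection{Fixed dimension}
The Almost-Exponential Time Hypothesis (Almost-ETH) \cite{ManD} states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\gamma}})$.

\begin{theorem}{\bf\emph{(Dimension threshold)}}\label{thm:dim}
Fix $d$ and the norm.

(i) Given $\delta\in[0,1]$, one can find in expected polynomial time a region with $\enom(A)\le(1+\delta)\zeta$ and
\[
\eadv(A)\le C\,\Gamma(\max\{1/N,\delta\})\,\eadv^*(\zeta).
\]
For $m=1$ and $\delta=0$, the ratio is $O(1)$ for $\ell_2$ and $O(\log^{d+1}(2N))$ for $\ell_\infty$.

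(ii) Let $m\ge2$ and $\gamma\in(0,1)$. Under Almost-ETH, no polynomial-time algorithm always finds a region with $\enom(A)\le\zeta$ and $\eadv(A)\le2^{(\log N)^{1-\gamma}}\eadv^*(\zeta)$. This holds even for error-free linear classifiers.
\end{theorem}
\begin{proof}
(i) For each $\tau\in\{0,1/N,\dots,1\}$, form a linear program. It has a variable $a_x\in[0,1]$ for each data location $x\in X_\tau$, and a variable $y_z\ge0$ for each data point $z$. It minimizes $\frac1N\sum_zy_z$ subject to
\[
\textstyle\sum_xP(\{x\})a_x\ge1-\zeta,\qquad y_z\ge a_x\ \text{ if $x$ exposes $z$}.
\]
Take the least $\tau$ for which the value is at most $\tau$. An optimal region shows that $\tau\le\eadv^*(\zeta)$. For $u$ uniform in $[0,1)$, the nested regions $\{x:a_x>u\}$ have mean errors at most $\zeta$ and $\tau$. As in Theorem~\ref{thm:gap}, two of them, $A^-\subseteq A^+$, satisfy \eqref{eq:mix} for some $\theta$.

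If $\tau=0$, return $A^+$. Otherwise apply Lemma~\ref{lem:round} and use $\tau\ge1/N$. For $\ell_2$, the list in Lemma~\ref{lem:cells} consists of the exposed data points themselves, and the sampling construction of \cite{Mat} gives the cutting in expected polynomial time. For $\ell_\infty$, we enumerate the polynomially many dyadic boxes. We resample until the conclusion of Lemma~\ref{lem:cells} holds, which can be checked directly and has probability at least $1/2$.

(ii) For a graph on $n$ vertices and an integer $k$, put $\rho=2^{-(\log n)^{1-\gamma/2}}$. By \cite[Theorem 1]{ManD}, under Almost-ETH no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\rho\binom k2$ edges. We may assume that $k\ge2$ and that there are at least $\binom k2$ edges.

Use Lemma~\ref{lem:embed} with $g=2$ and the same linear classifier as before. Class $\mc H_0$ consists of the $2n$ points $z_{l,i}$. Class $\mc H_1$ has $2n+1$ copies of $x_{(i,j)}$ for every ordered pair of adjacent vertices. Thus $N=O(n^3)$. Let $\zeta=1-(2n+1)k(k-1)/N$. Accepting the pairs inside a $k$-clique gives $\eadv^*(\zeta)\le2k/N$.

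Class $\mc H_0$ has only $2n$ points, so every feasible $A$ contains at least $k(k-1)$ distinct points $x_{(i,j)}$. Let $U$ be the set of vertices in these pairs. Then $|U|\ge k$ and $\eadv(A)\ge|U|/N$. In the sparse case, averaging over the $k$-subsets of $U$ gives $k(k-1)\le\rho|U|^2$, so $|U|\ge k/\sqrt{2\rho}$. The two cases differ by a factor of at least $1/\sqrt{8\rho}$, which exceeds $2^{(\log N)^{1-\gamma}}$ for large $n$.
\end{proof}

Our reduction and that of \cite{ManD} are deterministic. The randomized form of Almost-ETH therefore excludes randomized algorithms as well.

\subsection{Unbounded dimension}
For constants $\alpha,\beta\ge1$, call $A$ an \emph{$(\alpha,\beta)$-design} if $\enom(A)\le\alpha\zeta$ and $\eadv(A)\le\beta\eadv^*(\zeta)$.

We use the Small Set Expansion Hypothesis (SSEH) \cite{RS} only through \cite[Lemma 9]{ManB}, stated here for the complementary graph. Under SSEH, for every $\eta>0$ it is NP-hard to distinguish the following cases for a bipartite graph with sides $U$ and $V$ of equal size:
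\begin{itemize}
\item[(Y)] some $U_0\subseteq U$ and $V_0\subseteq V$, each of relative size $1/2-\eta$, have no edge between them;
\item[(N)] any two subsets of $U$ and $V$, each of relative size at least $\eta$, have an edge between them.
\end{itemize}

\begin{theorem}{\bf\emph{(Exact threshold for relaxed designs)}}
Let $d$ be part of the input, with either norm. If $1/\alpha+1/\beta\le1$, an $(\alpha,\beta)$-design can be found in polynomial time. Otherwise finding one is NP-hard under SSEH, even for error-free linear classifiers.
\end{theorem}
\begin{proof}
The algorithm is the argument of \cite{Burch,HKPS}. Compute $A^-\subseteq A^+$ and $\theta$ as in Theorem~\ref{thm:dim}. If $1-\theta\ge1/\alpha$, then $A^-$ is an $(\alpha,1)$-design. Otherwise $\theta>1/\beta$, and $A^+$ is a $(1,\beta)$-design.

Now let $1/\alpha+1/\beta>1$. Choose a constant $k$ and an upward closed set $\Phi\subseteq\{0,1\}^k$ whose relative size $p$ satisfies $1-1/\alpha<p<1/\beta$. This is possible because upward closed sets of every cardinality exist. Given a bipartite graph, join $u\in U^k$ to $v\in V^k$ when $u_l$ and $v_l$ are adjacent for all $l$.

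In case (Y), let $S$ consist of the $u$ with $(\mathbf1\{u_l\in U_0\})_l\in\Phi$. By upward closure, every neighbor $v$ of $S$ has $(\mathbf1\{v_l\notin V_0\})_l\in\Phi$. For uniform $u$ and $v$, each of these bit vectors is within total variation distance $k\eta$ of uniform. So $S$ has relative size at least $p-k\eta$, and its neighborhood has relative size at most $p+k\eta$.

In case (N), any $S\subseteq U^k$ and $T\subseteq V^k$ of relative size at least $k\eta$ are joined by an edge. We use induction on $k$, the case $k=1$ being (N). For each of the two sets, at least an $\eta$ fraction of the first coordinates have a fiber of relative size at least $(k-1)\eta$. Two such coordinates are adjacent by (N), and the induction hypothesis applies to their fibers.

We realize the product graph in dimension $1+|V|^k$. Put a point of class $\mc H_0$ at $(0,e_v)$ for each $v\in V^k$, where $e_v$ is a standard basis vector. Put a point of class $\mc H_1$ at $(1,\sigma_u)$ for each $u\in U^k$, where $\sigma_u(v)=1$ if $u$ and $v$ are adjacent and $\sigma_u(v)=-1$ otherwise. The first coordinate separates the classes. Take $\xi=1$ for $\ell_\infty$ and $\xi^2=|V|^k$ for $\ell_2$. Points of opposite classes are then within distance $\xi$ exactly when they are adjacent.

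Repeat each point of $\mc H_1$ $\lceil1/\eta\rceil$ times, so that $\mc H_0$ has mass $\kappa\le\eta$. Set $\zeta=1-(1-\kappa)(p-k\eta)$. In case (Y) we have $\eadv^*(\zeta)\le\kappa(p+k\eta)$. An $(\alpha,\beta)$-design then accepts a fraction at least $1-\alpha\zeta-\kappa$ of $U^k$, and leaves a fraction at least $1-\beta(p+k\eta)$ of $V^k$ unexposed.

As $\eta\to0$, these bounds tend to $1-\alpha(1-p)>0$ and $1-\beta p>0$. For a small constant $\eta$, both exceed $k\eta$. No edge joins an accepted point to an unexposed one, so no region has both properties in case (N). Inspecting the design therefore distinguishes the two cases.
\end{proof}

\section{Conclusion and future work}\label{sec:end}
Against a worst-case attacker, multipliers determine the optimal abstention tradeoff up to a constant factor for $\ell_2$ with $d\le2$, and up to a polylogarithmic factor for $\ell_\infty$ with $d\le3$. In higher dimensions a multiplier bound of $t$ can hide an optimum of order $t^{1/m}$, and this exponent is exact. Under Almost-ETH, efficient approximation breaks down at the same dimensions.

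We do not know whether the logarithmic factors for $\ell_\infty$ are necessary. The order $\delta^{1/m-1}$ in Theorem~\ref{thm:dim} is optimal relative to the multiplier bound, but a stronger relaxation might improve it in fixed dimension. It is also open which exponents arise for other norms.

\end{document}
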